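\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{rema}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1}: #2.\\}

\title{Sharp deviation bounds for the plug-in worst-risk minimizer\\ in structural equation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the plug-in estimator of the worst-risk minimizer in the multi-environment structural equation models of Kennerberg and Wit, when the data have $\zeta>2$ moments. We determine its worst-case deviation probability up to constants, jointly in the accuracy, the number $p$ of covariates, the shift strength $\gamma$, and the number, weights and sample sizes of the environments. With $n$ observations per environment the probability decays like $n^{1-\zeta/2}$, whereas the earlier bound decays more slowly than $n^{1-\zeta/4}$ and need not tend to zero for $\zeta\le4$. The result shows a transition at $\gamma=1$. For $\gamma\le1$ the estimator is uniformly consistent if and only if $p=o(n)$. For each $\gamma>1$ it is uniformly consistent if and only if $p=o(n^{1-2/\zeta})$, because one observational data point can make the empirical Gram matrix nearly singular. For a fixed model with power tails we also find the leading constant of the deviation probability.
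\end{abstract}

\section{Introduction}
A structural equation model (SEM) relates a target $Y$ to covariates $X\in\R^p$ through
\begin{equation}\label{sem}
\begin{bmatrix}Y\\X\end{bmatrix}=B\begin{bmatrix}Y\\X\end{bmatrix}+\epsilon+A,
\end{equation}
where $\epsilon$ is noise and the shift $A$ depends on the environment. Anchor regression \citep{Rot} and causal regularization \citep{Kania} seek the linear predictor that does best under the worst shift of a prescribed strength. \citet{KW} allow a random matrix $B$, any number $k$ of shifted environments, and shifts of the target. Their Theorem 1 shows that the plug-in estimator $\hat\beta_\gamma$ of the worst-risk minimizer $\beta_\gamma$ is strongly consistent. For a fixed model with $n$ observations per environment, it bounds the probability of an error of a given size by
\begin{equation}\label{old}
C_1e^{-C_2n^{1-4\alpha}}+5\,\P\left(\text{some entry of the data exceeds $n^\alpha$ in modulus}\right),\qquad0<\alpha<\tfrac14 .
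\end{equation}
If the tails are of order $x^{-\zeta}$, the second term is of order $1\wedge n^{1-\alpha\zeta}$. The bound is then informative only for $\zeta>4$.

We replace \eqref{old} by a bound that is optimal up to constants. As an example, take two environments of size $n$, bounded $\gamma$ and $\zeta\ge4$. For $\sqrt{p/n}\lesssim c\lesssim1$, the largest possible probability of a standardized error above $c$ is
\begin{equation}\label{summary}
1\wedge\left\{e^{-nc^2}+n^{1-\zeta/2}\left(\frac1{c^2}\wedge\frac{\sqrt p}c\right)^{\zeta/2}+n^{1-\zeta/2}\big((\gamma-1)_+\,p\big)^{\zeta/2}\right\},
\end{equation}
up to constants in front and in the exponent. Three features deserve mention. First, the power $n^{1-\zeta/2}$ is correct for every $\zeta>2$. Second, the middle term stops growing with $p$ once $p\ge c^{-2}$. The reason is that a point of high leverage and positive weight damps its own influence, an effect that is lost when the Gram matrix and the score are bounded separately. Third, the last term does not involve $c$ and appears only for $\gamma>1$. The observational sample then has negative weight, and one of its points can cancel the rest of the Gram matrix in one direction.

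For related estimators, \citet{Kania} give finite-sample risk bounds for Gaussian data, \citet{Shen} give finite-sample consistency guarantees, and \citet{Ber} prove consistency of a convexified version under second moments. The case $k=\gamma=1$ is ordinary least squares. There, upper bounds under moment assumptions are due to \citet{Oli} and \citet{Mou}, among others. Polynomial lower bounds caused by one outlier were given by \citet{Cat} for the sample mean and by \citet{Pen} for least squares. We know of no earlier two-sided bound such as \eqref{summary}, even for least squares. Our proof uses the Fuk--Nagaev inequality of \citet{EL} and a covariance bound of \citet{JMSW}, which builds on \citet{Tik} and \citet{AZ}. It also adapts the Gaussian smoothing arguments of \citet{Oli} and \citet{AZ}.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:upper} states the upper bound, Theorem~\ref{upper}. Section~\ref{sec:lower} gives the matching lower bound, Theorem~\ref{lower}, and deduces the sample complexity and the exact range of consistency. Section~\ref{sec:fixed} treats fixed models. We discuss the scope of the results in section~\ref{sec:disc} and prove the two theorems in section~\ref{sec:proofs}.

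\section{The worst risk in a multi-environment setting}\label{sec:model}
For $0\le i\le k$, let $U^i=(Y^{A_i},X^{A_i})\in\R^{p+1}$ be a square integrable solution of
$$U^i=BU^i+\epsilon_{A_i}+A_i .$$
Environment $0$ is observational, so $A_0=0$. The matrix $B$ may be random, with $I-B$ invertible a.s. Noise and shifts are square integrable, the law of $(\epsilon_{A_i},B)$ does not depend on $i$, and $\E[\epsilon_{A_i}A_i^T\mid B]=0$. We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm.

Fix a unit vector $w\in\R^k$ and $\gamma\in[0,\infty)$, and put
$$a_0=\frac{1-\gamma}2,\qquad a_i=\frac{1+\gamma}2\,w_i^2\quad(1\le i\le k).$$
These weights sum to one, and $a_0<0$ exactly when $\gamma>1$. With $R_A(\beta)=\E(Y^A-\beta^TX^A)^2$, the worst risk is
$$R_\gamma(\beta)=\sum_{i=0}^ka_iR_{A_i}(\beta).$$
It is the supremum of $R_A(\beta)$ over admissible shifts with $\E[AA^T\mid B]\preccurlyeq\sum_{i\ge1}a_i\E[A_iA_i^T\mid B]$. Indeed, $R_A(\beta)=R_{A_0}(\beta)+\E[v^T\E[AA^T\mid B]v]$ for a vector $v$ that depends only on $\beta$ and $B$. When the $A_i$ are conditionally orthogonal, this is the decomposition in \citet[Proposition 2]{KW}. Let
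$$G=\sum_{i=0}^ka_i\E\left[X^{A_i}(X^{A_i})^T\right],\qquad Z=\sum_{i=0}^ka_i\E\left[X^{A_i}Y^{A_i}\right].$$
In their notation $2G=G_++\gamma G_\Delta$ and $2Z=Z_++\gamma Z_\Delta$. We assume that $G$ is non-singular, which is weaker than their assumption that $G_\Delta$ is. Then $G$ is positive definite, the worst-risk minimizer is $\beta_\gamma=G^{-1}Z$, and the minimal risk is $R=R_\gamma(\beta_\gamma)$.

\section{Estimation of the minimizer}
We observe $n_i$ independent copies of $U^i$, independently across environments. Replacing expectations by sample means gives $\hat G$, $\hat Z$ and the plug-in estimator $\hat\beta_\gamma=\hat G^{-1}\hat Z$. Its value for singular $\hat G$ is arbitrary and affects none of the results. Let $\sigma=\sqrt R$, or $\sigma=1$ if $R=0$, and measure the error by
$$\Err=\|G^{1/2}(\hat\beta_\gamma-\beta_\gamma)\|/\sigma .$$
For $R>0$, $\Err^2=(R_\gamma(\hat\beta_\gamma)-R)/R$ is the relative excess worst risk. The Euclidean error is at most $\sigma\|G^{-1}\|^{1/2}\Err$. The standardized observation in environment $i$ is
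$$T^i=\left((Y^{A_i}-\beta_\gamma^TX^{A_i})/\sigma,\ G^{-1/2}X^{A_i}\right).$$

Discard the environments with $a_i=0$ and index all remaining observations by $j$. If observation $j$ comes from environment $i$, put $s_j=\operatorname{sign}a_i$ and $\omega_j=|a_i|/n_i$. Let $\tau_j=(e_j,\xi_j)\in\R\times\R^p$ be $\sqrt{\omega_j}$ times its standardized value. Whenever $\hat G$ is invertible,
\begin{equation}\label{HS}
\Err=\|H^{-1}S\|,\qquad H=\sum_js_j\xi_j\xi_j^T,\qquad S=\sum_js_j\xi_je_j,
\end{equation}
and we have $\E H=I$ and $\E S=0$.

\subsection{Concentration in measure}\label{sec:upper}
\begin{defin}[Moment condition]\label{mom}
Let $\zeta>2$. The model has $\zeta$ weak moments, with constants $L_0,\dots,L_k>0$, if
$$\P\left(|\langle T^i,v\rangle|>x\right)\le(L_i/x)^\zeta$$
for all $i$, all $x>0$ and all unit vectors $v$. For $\zeta=4$ we require $\E\langle T^i,v\rangle^4\le L_i^4$ instead.
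\end{defin}
For $\zeta\ne4$, such constants exist exactly when the target and covariates lie in weak $L^\zeta$, as assumed by \citet{KW}. Put $q=\zeta/2$ and
$$V=\sum_{i=0}^k\frac{a_i^2L_i^4}{n_i},\qquad\Lambda=\sum_{i=0}^k\frac{|a_i|^qL_i^\zeta}{n_i^{q-1}},\qquad\Lambda_0=\frac{(-a_0)_+^qL_0^\zeta}{n_0^{q-1}} .$$
Thus $\Lambda_0=0$ for $\gamma\le1$. We also need
$$b(c)=c^2\vee\frac c{\sqrt p},\qquad
c_*=\begin{cases}\sqrt{Vp},&\zeta\ge4,\\ \big(\Lambda^{1/q}\sqrt p\big)\wedge\sqrt{\Lambda p^{q-1}},&2<\zeta<4.\end{cases}$$

\begin{thm}\label{upper}
Suppose the model has $\zeta>2$ weak moments. There is a constant $C$, depending only on $\zeta$, such that for all $n_0,\dots,n_k\ge1$ and all $c$ with $Cc_*\le c\le1$,
\begin{equation}\label{main}
\P(\Err>c)\le C\left(e^{-c^2/(CV)}+\frac\Lambda{b(c)^q}+\Lambda_0p^q\right).
\end{equation}
\end{thm}
The proof is in section~\ref{sec:pf1}. The number of environments enters only through $V$ and $\Lambda$, so the bound reflects the gain from pooling. For instance, if $w_i^2$ is proportional to $n_i$ and the $L_i$ are equal, the $k$ shifted samples count as one sample of size $n_1+\dots+n_k$.

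\subsection{Optimality and consistency}\label{sec:lower}
For given $p,k,w,\gamma$, let $\mathcal M(\zeta,L)$ be the class of models with $R>0$ that satisfy Definition~\ref{mom} with all $L_i=L$. Define
$$\Psi(c)=1\wedge\left(1_{\{c\le c_*\}}+e^{-c^2/V}+\frac\Lambda{b(c)^q}+\Lambda_0p^q\right).$$
The next theorem shows that neither the threshold $c_*$ nor the bound \eqref{main} can be improved.

\begin{thm}\label{lower}
For every $\zeta>2$ there is $L_*$ such that, for each $L\ge L_*$, the following statements hold with a constant $C=C(\zeta,L)$, for all $p,k,w,\gamma$ and all $n_0,\dots,n_k\ge p$.
\begin{itemize}
\item For $0<c\le1/C$,
$$\frac1C\,\Psi(Cc)\le\sup_{\mathcal M(\zeta,L)}\P(\Err>c)\le C\,\Psi(c/C).$$
\item If $\gamma>1$ and $Vp\le1/C$, then
$$\sup_{\mathcal M(\zeta,L)}\P\left(\Err>\frac1{C\sqrt{Vp}}\right)\ge\frac{1\wedge\Lambda_0p^q}C .$$
\end{itemize}
The lower bounds already hold over models with $B=0$, non-singular $G_\Delta$, and $\E|\langle T^i,v\rangle|^\zeta\le L^\zeta$ for all unit $v$.
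\end{thm}
The proof is in section~\ref{sec:pf2}. By the second claim, the failure for $\gamma>1$ is severe. With $k,w,\gamma$ fixed, all $n_i=n$ and $p\ll n\le p^{\zeta/(\zeta-2)}$, there is a model in which the error is at least of order $\sqrt{n/p}$ with probability bounded away from zero. We record two applications of the first claim.

\begin{corollary}\label{cons}
Fix $\zeta>2$, $L\ge L_*$, $k$, $w$ and $\gamma$. Let $p$ and $n_0,\dots,n_k\ge p$ vary along a sequence, and put $n=\min\{n_i:a_i\ne0\}$. Then $\sup_{\mathcal M(\zeta,L)}\P(\Err>c)\to0$ for every $c>0$ if and only if
\begin{itemize}
\item $p=o(n)$, when $\gamma\le1$;
\item $p=o(n)$ and $p=o\big(n_0^{1-2/\zeta}\big)$, when $\gamma>1$.
\end{itemize}
\end{corollary}
\begin{proof}
By Theorem~\ref{lower}, the convergence is equivalent to $\Psi(c)\to0$ for all small $c$. Here $V\asymp1/n$ and $\Lambda\asymp n^{1-q}$. Hence $c_*\to0$ if and only if $p/n\to0$, and then also $V,\Lambda\to0$. For $\gamma>1$ the remaining term is $\Lambda_0p^q\asymp(p/n_0^{1-2/\zeta})^q$.
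\end{proof}

\begin{corollary}\label{size}
Let $k=1$, $n_0=n_1=n$, $L\ge L_*$ and $\Gamma=1+\gamma$. Let $N$ be the least integer such that $\sup_{\mathcal M(\zeta,L)}\P(\Err>c)\le\delta$ for all $n\ge N$. For $c$ and $\delta$ below a positive constant,
$$N\asymp\frac{\Gamma^2(p+\log(1/\delta))}{c^2}+p\left(\frac{\Gamma^q}{c^2\vee p^{-1}}\right)^{\frac1{q-1}}+\delta^{-\frac1{q-1}}\left(\frac\Gamma{b(c)}+(\gamma-1)_+\,p\right)^{\frac q{q-1}} .$$
All constants depend only on $\zeta$ and $L$.
\end{corollary}
\begin{proof}
We have $V\asymp\Gamma^2/n$, $\Lambda\asymp\Gamma^qn^{1-q}$ and $\Lambda_0\asymp(\gamma-1)_+^qn^{1-q}$. At $n=p$ the threshold $c_*$ is bounded below, so $N>p$ by Theorem~\ref{lower}. It remains to find the $n$ at which each term of $\Psi$ falls below a multiple of $\delta$. The last three terms give $\Gamma^2\log(1/\delta)/c^2$ and the third summand.

For $q\ge2$, the condition $c>c_*$ gives $\Gamma^2p/c^2$, which dominates the second summand. For $q<2$ it gives the second summand if $c\ge p^{-1/2}$. Otherwise it gives $(\Gamma/b(c))^{q/(q-1)}$, which lies between the second and third summands. In both of these cases the resulting quantity is at least $\Gamma^2p/c^2$.
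\end{proof}
For fixed $c,\delta$ and bounded $\gamma$ this reads $N\asymp p+((\gamma-1)_+\,p)^{\zeta/(\zeta-2)}$. The transition therefore occurs when $\gamma-1$ is of order $p^{-2/\zeta}$.

\subsection{Deviations in a fixed model}\label{sec:fixed}
We add two results for individual models, both short consequences of classical theorems. Write
$$\Delta=\sum_js_j\left(\tau_j\tau_j^T-\E\tau_j\tau_j^T\right).$$
Its blocks include $H-I$ and $S$, so $\|\Delta\|\le c/2$ implies $\Err\le c$ whenever $c\le1$. The first result needs only second moments.

\begin{prop}\label{trunc}
Let $K=\|\sum_i|a_i|\E[T^i(T^i)^T]\|$ and $0<c\le1$. If $M>0$ satisfies $\|\sum_j\E[\tau_j\tau_j^T1_{\|\tau_j\|^2>M}]\|\le c/4$, then
$$\P(\Err>c)\le2(p+1)e^{-c^2/(35KM)}+\P\left(\max_j\|\tau_j\|^2>M\right).$$
\end{prop}
\begin{proof}
Replace $\tau_j$ by $\tau_j1_{\|\tau_j\|^2\le M}$. Outside the last event, this changes $\Delta$ by at most $c/4$. The new summands have norm at most $M$, and the sum of their expected squares has norm at most $KM$. By the matrix Bernstein inequality \citep{Tropp}, their sum has norm above $t$ with probability at most $2(p+1)\exp(-t^2/(2KM+2Mt/3))$. Take $t=c/4$ and note that $K\ge\|\E H\|=1$.
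\end{proof}
Let $n=\min_in_i$ and $0<\alpha<1/2$. If no entry of sample $i$ exceeds $n_i^\alpha$ in modulus, for every $i$, then $\max_j\|\tau_j\|^2\le M$ with $M$ a fixed multiple of $n^{2\alpha-1}$. This $M$ is admissible for large $n$ by dominated convergence. Hence \eqref{old} holds with $n^{1-2\alpha}$ in place of $n^{1-4\alpha}$, for all $\alpha<1/2$, which is an improvement for light tails as well. For power tails we can identify the constant.

\begin{prop}\label{exact}
Let $\zeta>2$. Suppose that for each $i$ the measures $x^\zeta\P(\|T^i\|>x,\ T^i/\|T^i\|\in\cdot)$ converge weakly, as $x\to\infty$, to a finite non-zero measure $\nu_i$ on the unit sphere. Then for every $c>0$, as $n=\min_in_i\to\infty$,
$$\P(\Err>c)=\sum_{i=0}^k|a_i|^qn_i^{1-q}I_i(c)+o(n^{1-q}),$$
where, with $s=\operatorname{sign}a_i$,
$$I_i(c)=\int\left[\left(\frac{\|\xi\||e|}c-s\|\xi\|^2\right)_+^q-\left(-\frac{\|\xi\||e|}c-s\|\xi\|^2\right)_+^q\right]d\nu_i(e,\xi).$$
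\end{prop}
\begin{proof}
We use the large deviation theorem of \citet{HLMS}. Let $Q_1,Q_2,\dots$ be i.i.d.\ random vectors, $q>1$, and suppose $x^q\P(Q_1/x\in\cdot)\to\mu\ne0$ on $\mu$-continuity sets bounded away from zero. Then $n^{q-1}\P(n^{-1}\sum_{j\le n}(Q_j-\E Q_j)\in\cdot)\to\mu$ in the same sense. Apply this to the part $\Delta_i$ of $\Delta$ that comes from environment $i$. The limit $\mu_i$ is the image of $|a_i|^qqy^{-q-1}dy\,d\nu_i(z)$ under $(y,z)\mapsto syzz^T$, $y>0$.

Let $F$ be the set of values of $\Delta$ for which $H$ is invertible and $\|H^{-1}S\|>c$. It is bounded away from zero. At $\Delta=syzz^T$ with $z=(e,\xi)$,
$$\|H^{-1}S\|=\frac{\|\xi\||e|}{\left|y^{-1}+s\|\xi\|^2\right|}.$$
For each $z$, at most three values of $y$ make $H$ singular or this ratio equal to $c$. So the singular set and $\partial F$ are $\mu_i$-null, and integration over $y$ gives $\mu_i(F)=|a_i|^qI_i(c)$.

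For $\eta>0$, the probability that two of the $\Delta_i$ have norm above $\eta$ is $O(n^{2-2q})$. Up to this error and for small $\eta$, $\P(\Delta\in F)$ lies between $\sum_i\P(\Delta_i\in F_-)$ and $\sum_i\P(\Delta_i\in F_+)$. Here $F_+$ is the closed $k\eta$-neighbourhood of $F$, and $F_-$ consists of the points at distance more than $k\eta$ from $F^c$. Let $n\to\infty$ and then $\eta\to0$. The same argument shows that $H$ is singular with probability $o(n^{1-q})$.
\end{proof}
The sign of the weight matters here too. As $c\to\infty$, $I_i(c)=O(c^{-\zeta})$ if $a_i>0$, while $cI_0(c)\to\zeta\int\|\xi\|^{\zeta-1}|e|\,d\nu_0$ if $a_0<0$.

\section{Discussion}\label{sec:disc}
Theorems~\ref{upper} and~\ref{lower} determine how the plug-in estimator concentrates under a moment assumption. Protection against shifts stronger than the observed ones corresponds to $\gamma>1$. It raises the required sample size from order $p$ to order $p^{\zeta/(\zeta-2)}$, and by Corollary~\ref{cons} the additional data are needed only in the observational environment.

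The lower bounds concern the plug-in estimator and do not exclude better performance by robust estimators. The least favourable models depend on $p$, $\gamma$ and the sample sizes. We have not sought sharp uniform bounds for large $c$, or lower bounds when some $n_i<p$. Data that lie only in weak $L^4$ are covered by Theorem~\ref{upper} with any $\zeta<4$.

\section{Additional proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{upper}}\label{sec:pf1}
In this subsection $C$ depends only on $\zeta$ and may change from line to line. We use two known results.

\begin{lemma}[{\citealp{EL}}]\label{FN}
Let $Q_j$ be finitely many independent centred vectors in a finite-dimensional normed space, and let $r>2$. Let $\varsigma^2=\sup_f\sum_j\E f(Q_j)^2$, where $f$ ranges over linear functionals of norm at most one. Then for $t>0$, with $C_r$ depending only on $r$,
$$\P\left(\Big\|\sum_jQ_j\Big\|\ge2\,\E\Big\|\sum_jQ_j\Big\|+t\right)\le e^{-t^2/(3\varsigma^2)}+C_rt^{-r}\sum_j\E\|Q_j\|^r .$$
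\end{lemma}

\begin{lemma}[{\citealp[Theorem 3.1]{JMSW}}]\label{cov}
Let $\Xi_1,\dots,\Xi_n\in\R^p$ be i.i.d.\ and centred, with identity covariance. Suppose $\E|\langle\Xi_1,v\rangle|^r\le D^r$ for all unit $v$, where $r>4$. There is $C'=C'(r,D)$ such that for $n\ge C'p$,
$$\E\Big\|\sum_{j\le n}(\Xi_j\Xi_j^T-I)\Big\|\le C'\left(\sqrt{np}+\Big(\E\max_{j\le n}\|\Xi_j\|^r\Big)^{2/r}\right).$$
\end{lemma}

Put $m=Vp$ if $q\ge2$, and $m=\Lambda p^{q-1}$ if $q<2$. The next lemma collects elementary estimates.

\begin{lemma}\label{elem}
\begin{itemize}
\item[(1)] If $M_j\ge0$ and $\sum_j\P(M_j>x)\le Dx^{-q}$ for all $x>0$, then for $r>q$,
$$\sum_j\E[M_j1_{M_j>x}]\le\frac q{q-1}Dx^{1-q},\qquad\sum_j\E(M_j\wedge x)^r\le\frac r{r-q}Dx^{r-q}.$$
In particular, $\sum_j\E[M_j\wedge\lambda M_j^2]\le CD\lambda^{q-1}$ for $\lambda>0$ when $q<2$.
\item[(2)] Let $v$ be a unit vector. The hypothesis of (1) holds with $D=C\Lambda$ for $M_j=\langle\tau_j,v\rangle^2$, for $M_j=\|\xi_j\|^2/p$ and for $M_j=\|\xi_je_j\|/\sqrt p$. It holds with $D=C\Lambda_0$ if we sum only over $s_j=-1$. When $q\ge2$, $\sum_j\E\langle\tau_j,v\rangle^4\le CV$.
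\item[(3)] For unit $v$, $\sum_j\E\left[\langle\tau_j,v\rangle^2(1\wedge\|\xi_j\|^2)\right]\le Cm$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (1) follows by integrating the tails. The statements about $\langle\tau_j,v\rangle$ in (2) follow from Definition~\ref{mom}. By Markov's inequality and convexity,
$$x\,\P(\|\xi_j\|^2/p>2x)\le\frac1p\sum_{l=1}^p\E(\xi_j(l)^2-x)_+ ,$$
and (1) bounds the sum over $j$. Also $\|\xi_je_j\|/\sqrt p\le e_j^2\vee(\|\xi_j\|^2/p)$. For (3) with $q\ge2$, expand $\|\xi_j\|^2$ in coordinates and use the Cauchy--Schwarz inequality. For $q<2$ the integrand is at most $M_j\wedge pM_j^2$, where $M_j=\langle\tau_j,v\rangle^2\vee(\|\xi_j\|^2/p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Write $b=b(c)$, so that $b\le c\le1$.

\step{1}{Reduce to the case where $m$ is small compared with $c^2$}
Suppose first that $q<2$ and $c\le p^{-1/2}$. If independent Euclidean vectors satisfy $\sum_j\P(\|Q_j\|>x)\le Dx^{-q}$ for all $x>0$, then
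$$\P\Big(\Big\|\sum_j(Q_j-\E Q_j)\Big\|>t\Big)\le CDt^{-q}.$$
To see this, split each $Q_j$ at norm $t$, apply Chebyshev's inequality to the small parts and Markov's inequality to the large parts, and use Lemma~\ref{elem}(1). Apply this bound to $H$ in the Frobenius norm with $t=1/2$, and to $S$ with $t=c/2$. Since $p\le\sqrt p/c=1/b$, we obtain
$$\P(\Err>c)\le C\Lambda\left(p^q+(\sqrt p/c)^q\right)\le C\Lambda b^{-q}.$$

In all other cases we may assume
\begin{equation}\label{small}
m\le\eta_0c^2,\qquad\Lambda_0p^q\le\eta_0,
\end{equation}
where $\eta_0=\eta_0(\zeta)>0$ is as small as needed below. If the second inequality fails, \eqref{main} is trivial for large $C$. The first follows from $c\ge Cc_*$. This is immediate if $c_*=\sqrt m$. Otherwise $q<2$, $c^2p>1$ and $c\ge C\Lambda^{1/q}\sqrt p$, so $m\le C^{-q}c^2(c^2p)^{q/2-1}\le C^{-q}c^2$.

\step{2}{Bound the negative part of $H$}
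If $a_0\ge0$ there is nothing to do. Otherwise let all sums in this step run over the observational sample. Put $\ell=|a_0|L_0^2/n_0$ and $\tilde\xi_j=\xi_j1_{\|\xi_j\|^2\le\eta}$, for a small constant $\eta=\eta(\zeta)\le1$. By Lemma~\ref{elem}, we have $\tilde\xi_j=\xi_j$ for all these $j$ outside an event of probability $C\Lambda_0p^q$. Let $\Delta_-=\sum_j(\tilde\xi_j\tilde\xi_j^T-\E\tilde\xi_j\tilde\xi_j^T)$. For $q\le2$, Chebyshev's inequality in the Frobenius norm gives
$$\P(\|\Delta_-\|>1/4)\le16\sum_j\E\|\tilde\xi_j\|^4\le C\Lambda_0p^q .$$

For $q>2$ we have $\E\tilde\xi_j\tilde\xi_j^T\preccurlyeq2\ell I$. Multiply $\tilde\xi_j/\sqrt{2\ell}$ by an independent random sign, and add an independent centred Gaussian vector so that the result $\Xi_j$ has identity covariance. Lemma~\ref{cov} applies with $r=q+2\in(4,\zeta)$ to $n'=n_0\vee\lceil C'p\rceil$ such vectors, where we take $C'\ge1$. Gaussian concentration gives
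$$\Big(\E\max_{j\le n'}\|\Xi_j\|^r\Big)^{2/r}\le C(\eta/\ell+p+\log n').$$
By Jensen's inequality, conditioning on the original $n_0$ vectors can only decrease the expected norm in Lemma~\ref{cov}. Hence, with $C$ independent of $\eta$,
$$\E\|\Delta_-\|\le C\left(\ell\sqrt{n_0p}+\ell p+\eta\right)\le C\left(\sqrt{Vp}+(\Lambda_0p^q)^{1/q}+\eta\right)\le\tfrac1{16}$$
for small $\eta$ and $\eta_0$. Now use Lemma~\ref{FN} in the operator norm, with $r=2q$ and $t=1/8$. Functionals of norm at most one on symmetric matrices are convex combinations of the maps $F\mapsto\pm v^TFv$ with $\|v\|=1$, so $\varsigma^2\le CV$. Also $\sum_j\E\|\tilde\xi_j\|^{4q}\le C\Lambda_0p^q$.

For every $q>1$ we conclude that, outside an event of probability $e^{-1/(CV)}+C\Lambda_0p^q$,
\begin{equation}\label{neg}
\max_{s_j=-1}\|\xi_j\|\le1,\qquad\sum_{s_j=-1}\xi_j\xi_j^T\preccurlyeq\sum_{s_j=-1}\E\xi_j\xi_j^T+\tfrac14I .
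\end{equation}

\step{3}{Bound the positive part of $H$ from below}
Put $\bar\xi_j=\xi_j1_{\|\xi_j\|\le1}$, and let the sums in this step run over $s_j=1$. Define $t$ by $Vt=\eta_0$ if $q\ge2$, and by $\Lambda t^{q-1}=\eta_0$ if $q<2$. Then $t\ge p$ by \eqref{small}. Let $\lambda=32t$, and let $\psi$ clip its argument to $[-1/\lambda,1/\lambda]$. For $\theta,\theta'\in\R^p$ put $W_j=\langle\bar\xi_j,\theta\rangle\langle\bar\xi_j,\theta'\rangle$ and
$$F(\theta,\theta')=\sum_j\left(\lambda\E\psi(W_j)-\lambda\psi(W_j)-\lambda^2\E\psi(W_j)^2\right).$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E e^F\le1$.

Under $\rho_v$, let $\theta$ and $\theta'$ be independent $N(v,I/t)$. For unit $v$, the relative entropy of $\rho_v$ with respect to $\rho_0$ is $t$. By Markov's inequality, $\int e^Fd\rho_0\le e^t$ with probability at least $1-e^{-t}$. On this event the variational formula for relative entropy gives $\int Fd\rho_v\le2t$ for all unit $v$.

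For fixed data, $W_j$ has under $\rho_v$ the law of $(\langle\bar\xi_j,v\rangle+g)^2-g'^2$, with $g,g'$ i.i.d.\ centred normal. This stochastically dominates the symmetric variable $g^2-g'^2$. The function $x-\psi(x)$ is odd and non-decreasing, so
$$\int\psi(W_j)\,d\rho_v\le\int W_j\,d\rho_v=\langle\bar\xi_j,v\rangle^2 .$$
Using $\lambda\psi(x)^2+|x-\psi(x)|=|x|\wedge\lambda x^2$, we get for all unit $v$
$$\sum_j\left(\E\langle\bar\xi_j,v\rangle^2-\langle\bar\xi_j,v\rangle^2\right)\le\frac1{16}+\int\sum_j\E\left[|W_j|\wedge\lambda W_j^2\right]d\rho_v .$$
By Lemma~\ref{elem}, the integrand is at most $C\lambda V\|\theta\|^2\|\theta'\|^2$ if $q\ge2$, and at most $C\Lambda\lambda^{q-1}\|\theta\|^q\|\theta'\|^q$ if $q<2$. As $\int\|\theta\|^2d\rho_v=1+p/t\le2$, the integral is at most $C\eta_0$. By Lemma~\ref{elem}(3), replacing $\bar\xi_j$ by $\xi_j$ in the expectations on the left costs at most $Cm$. Thus
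\begin{equation}\label{pos}
\sum_{s_j=1}\bar\xi_j\bar\xi_j^T\succcurlyeq\sum_{s_j=1}\E\xi_j\xi_j^T-\tfrac14I
\end{equation}
outside an event of probability $e^{-t}\le e^{-1/(CV)}+C\Lambda$.

\step{4}{Separate the points of high leverage}
Let $\mathcal J=\{j:\|\xi_j\|>1\}$, and let $\mathbb X$ be the matrix with rows $\xi_j^T$, $j\in\mathcal J$. Under \eqref{neg} and \eqref{pos}, all $j\in\mathcal J$ have $s_j=1$, and $\E H=I$ gives
$$H\succcurlyeq\tfrac12I+\mathbb X^T\mathbb X .$$
In particular $\|H^{-1}\|\le2$ and $\|H^{-1/2}\mathbb X^T\|\le1$. With $Q_j=s_j\bar\xi_je_j$, \eqref{HS} yields
\begin{equation}\label{split}
\Err\le2\Big\|\sum_jQ_j\Big\|+\Big(2\sum_{j\in\mathcal J}e_j^2\Big)^{1/2}.
\end{equation}
Note that the sizes of the covariates in $\mathcal J$ do not appear in this bound.

\step{5}{Bound the first term of \eqref{split}}
We have $\|Q_j\|\le|e_j|\wedge\|\xi_je_j\|$. Hence, for $0<x\le c$,
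$$\sum_j\P(\|Q_j\|>x)\le C\Lambda\left(x^{-2}\wedge\frac{\sqrt p}x\right)^q\le C\Lambda b^{-q}(c/x)^{2q}.$$
With $Q_j'=Q_j1_{\|Q_j\|\le c}$, it follows that
$$\sum_j\P(Q_j'\ne Q_j)+c^{-4q}\sum_j\E\|Q_j'\|^{4q}\le C\Lambda b^{-q}.$$
Since $\E S=0$, we have $\sum_j\E Q_j=-\sum_js_j\E[\xi_je_j1_{j\in\mathcal J}]$. By Lemma~\ref{elem}(3), this vector has norm at most $Cm$, and also $\sum_j\E\|Q_j\|^2\le Cm$. Therefore
$$\Big\|\sum_j\E Q_j'\Big\|+2\,\E\Big\|\sum_j(Q_j'-\E Q_j')\Big\|\le C\left(m+\frac mc+\sqrt m\right)\le\frac c8 .$$
Apply Lemma~\ref{FN} to $Q_j'-\E Q_j'$ with $r=4q$ and $t=c/8$. If $q\ge2$, then $\varsigma^2\le CV$. If $q<2$, Lemma~\ref{elem}(1) applied to $|\langle\xi_j,v\rangle e_j|$ gives $\varsigma^2\le C\Lambda c^{2-q}$, so the exponential term is at most $C\Lambda c^{-q}\le C\Lambda b^{-q}$. In both cases
$$\P\Big(\Big\|\sum_jQ_j\Big\|>c/4\Big)\le e^{-c^2/(CV)}+C\Lambda b^{-q}.$$

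\step{6}{Bound the second term of \eqref{split}}
We claim that
\begin{equation}\label{big}
\P\Big(\sum_{j\in\mathcal J}e_j^2>c^2/8\Big)\le C\Lambda(p\wedge c^{-2})^q\le C\Lambda b^{-q}.
\end{equation}
The second inequality holds because $\sqrt p/c$ is the geometric mean of $p$ and $c^{-2}$. For the first, $\P(\mathcal J\ne\emptyset)\le C\Lambda p^q$. It remains to prove the bound $CD$, where $D=\Lambda c^{-2q}$.

Let $P_j=(1\wedge e_j^2/c^2)1_{j\in\mathcal J}$. The event in \eqref{big} is $\{\sum_jP_j>1/8\}$. We have $\sum_j\P(P_j>x)\le Dx^{-q}$ and $\sum_j\E P_j\le Cm/c^2\le1/100$. Splitting at $x=D^{1/(q+1)}$ gives
$$\sum_j\E P_j^2\le x+Dx^{-q}=2D^{1/(q+1)},$$
and $\sum_j\E P_j^{2q}\le2D$ by Lemma~\ref{elem}(1). Lemma~\ref{FN} with $r=2q$ and $t=1/16$ now bounds the probability by $\exp(-D^{-1/(q+1)}/C)+CD\le CD$. This proves \eqref{big}.

Outside the exceptional events of Steps 2, 3, 5 and 6, \eqref{split} gives $\Err\le c/2+c/2$. Adding their probabilities proves \eqref{main}.
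\end{proof}

\subsection{Proof of Theorem~\ref{lower}}\label{sec:pf2}
The upper bound follows from Theorem~\ref{upper}, since $\Psi(c/C)=1$ for $c\le Cc_*$. For the lower bounds we compute $V,\Lambda,\Lambda_0$ and $c_*$ with $L_i=1$, which changes only the final constant. Thus $V=\sum_j\omega_j^2$ and $\Lambda=\sum_j\omega_j^q$. The assumption $n_i\ge p$ gives
\begin{equation}\label{om}
p\,\omega_j^2\le V,\qquad p\,\omega_j\le\sqrt{Vp}.
\end{equation}
Below, $\kappa>0$ is a small absolute constant that may change from line to line.

All our models have $B=0$, so that $\epsilon=U^0$ and $A_i=U^i-U^0$. It suffices to construct each pair $(U^0,U^i)$ so that
\begin{equation}\label{couple}
\E[U^0(U^i)^T]=\E[U^0(U^0)^T],
\end{equation}
and to use an independent pair for each environment. The shifts will then also be centred and mutually independent. The matrix $\Sigma=\sum_ia_i\E[U^i(U^i)^T]$ will be diagonal with entries in $[1,10]$. Consequently $\beta_\gamma=0$, $T^i=\Sigma^{-1/2}U^i$ and $\Err\ge\|\hat\beta_\gamma\|/\sqrt{10}$. The marginals of $U^i$ will have $L^\zeta$ norms bounded in terms of $\zeta$, and this bound defines $L_*$. In each model the shifted second moment matrices strictly dominate the observational one, so $G_\Delta$ is non-singular. Finally, $\hat G$ is invertible a.s., because some environment of positive weight has at least $p$ covariate vectors with a density.

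For independent standard normal vectors $g_j\in\R^p$ and real $z_j$, Bernstein's inequality on a $1/4$-net of the sphere gives the standard bound
\begin{equation}\label{net}
\E\Big\|\sum_jz_j(g_jg_j^T-I)\Big\|\le C\Big(\Big(p\sum_jz_j^2\Big)^{1/2}+p\max_j|z_j|\Big).
\end{equation}

\begin{lemma}\label{gauss}
Suppose the observations satisfy $\sqrt{\omega_j}X_j=\sqrt{x_j}\,g_j$ and $\sqrt{\omega_j}Y_j=\sqrt{y_j}\,g_j'$, where $x_j,y_j>0$ are constants and all $g_j,g_j'$ are independent standard normal. Put
$$K=\Big|\sum_js_jx_j\Big|+\Big(p\sum_jx_j^2\Big)^{1/2}+p\max_jx_j,\qquad W=\sum_jx_jy_j .$$
Then $\P(\|\hat\beta_\gamma\|\ge\kappa\sqrt{pW}/K)\ge\kappa$, and $\P(\|\hat\beta_\gamma\|>t)\ge\kappa e^{-K^2t^2/(\kappa W)}$ for $t>0$.
\end{lemma}
\begin{proof}
We use $\|\hat\beta_\gamma\|\ge\|\hat Z\|/\|\hat G\|$. By \eqref{net}, $\P(\|\hat G\|>CK)\le1/72$. The variable $\|\hat Z\|^2$ has the law of $\chi_p^2\sum_jx_jy_jg_j'^2$, with independent factors. Its mean is $pW$ and its second moment is at most $9(pW)^2$. By the Paley--Zygmund inequality it exceeds $pW/2$ with probability at least $1/36$. This proves the first claim.

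Given the covariates, the first coordinate of $\hat Z$ is centred normal with variance $\sum_jx_jy_jg_j(1)^2$. This variance exceeds $W/2$ with probability at least $1/12$. Since $\hat G$ depends only on the covariates, the second claim follows from the lower bound on normal tails.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Throughout, $g$ is standard normal in $\R^{p+1}$.

\step{1}{Gaussian data}
Let $U^0=g$, and let the shifts be $N(0,I/(1+\gamma))$ and independent of $g$. Then $\Sigma=\frac32I$. In Lemma~\ref{gauss} we have $x_j=y_j\in[\omega_j,2\omega_j]$ and $\sum_js_jx_j=3/2$. So $W\ge V$, and $K\le C(1+\sqrt{Vp})$ by \eqref{om}. Hence
\begin{equation}\label{lbG}
\P\left(\Err\ge\kappa(1\wedge\sqrt{Vp})\right)\ge\kappa,\qquad\text{and}\qquad\P(\Err>c)\ge\kappa e^{-c^2/(\kappa V)}\quad\text{if }Vp\le1 .
\end{equation}

\step{2}{Outliers in both the target and the covariates}
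Assume $Vp\le1$. Let $h>0$ and $0<\mu\le\min(\Lambda h^{-q},p,1/h)$. We construct a model in which
\begin{equation}\label{lbO}
\P\left(\Err^2\ge\kappa(1\vee\mu)\,h\,(1\wedge ph)\right)\ge\kappa(1\wedge\mu).
\end{equation}
Write $\omega^{(i)}=|a_i|/n_i$ and $\pi_i=\mu(\omega^{(i)})^q/\Lambda$. Then $\sum_in_i\pi_i=\mu\le p$, so $\pi_i\le1$. Also $\pi_i\le(\omega^{(i)}/h)^q$. Let $O_i$ be zero with probability $1-\pi_i$. Otherwise let it have independent centred normal coordinates, of variance $h/\omega^{(i)}$ for the target and $(h\wedge p^{-1})/\omega^{(i)}$ for each covariate. Its marginals have $\zeta$-th moments bounded in terms of $\zeta$. The diagonal matrices $\Theta_i=\E O_iO_i^T$ satisfy
$$\|\Theta_i\|\le\pi_i^{1-1/q}\le1,\qquad\sum_i|a_i|\,\|\Theta_i\|\le\mu h\le1 .$$
In particular $(1-a_0)\|\Theta_0\|\le2$. With $g$ and the $O_i$ independent, set
$$U^0=g+O_0,\qquad U^i=(I+\Theta_0)g+O_i\quad(i\ge1).$$
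Then \eqref{couple} holds, and
$$\Sigma=(I+\Theta_0)\big(I+(1-a_0)\Theta_0\big)+\sum_{i\ge1}a_i\Theta_i$$
lies between $I$ and $7I$.

Call an observation an outlier if its $O_i$ is non-zero. The number $M$ of outliers has mean $\mu$ and variance at most $\mu$. The Paley--Zygmund inequality gives $\P(M>\mu/2)\ge(1\wedge\mu)/8$, and Markov's inequality gives $\P(M>16p)\le(1\wedge\mu)/16$. So $(1\vee\mu)/2\le M\le16p$ with probability at least $(1\wedge\mu)/16$.

Condition on such a set of outliers. Lemma~\ref{gauss} applies with $W\ge Mh(h\wedge p^{-1})$ and $x_j\le4\omega_j+p^{-1}1_{\{j\text{ is an outlier}\}}$. If $\theta$ denotes the covariate entry of $\Theta_0$, then
$$\Big|\sum_js_jx_j\Big|\le1+(1-a_0)\theta(2+\theta)+M/p\le23 .$$
Together with \eqref{om} this gives $K\le C$, and \eqref{lbO} follows.

\step{3}{One observational point that nearly cancels the Gram matrix}
Assume $\gamma>1$ and $Vp\le\kappa_0$, for a small absolute constant $\kappa_0$. Put $\omega=|a_0|/n_0$, so that $\omega p\le1$ by \eqref{om}, and let
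$$\pi_*=n_0^{-1}\wedge(\omega p)^q,\qquad\theta=\frac{\pi_*}{\omega p}.$$
Then $n_0\pi_*=1\wedge\Lambda_0p^q$, $\theta\le1$ and $|a_0|\theta\le1$.

We first choose the size of the outlier. Consider $H'=\sum_js_jx_jg_jg_j^T$, where one observational index is left out of the sum. Here $x_j=\omega_j$ for observational indices, and $x_j=(1+\theta)^2\omega_j$ for the others. Then $\E H'=\lambda I$ with $\lambda=1+\omega+(1-a_0)\theta(2+\theta)\in[1,8]$. By \eqref{om} and \eqref{net},
$$\P(\|H'-\lambda I\|>1/2)\le C\sqrt{Vp}\le1/4 .$$
On the symmetric matrices with $\|F-\lambda I\|\le1/2$, the map $F\mapsto(F^{-1})_{11}$ is $4$-Lipschitz in the operator norm and takes values in $[1/9,2]$. Extend it to a function $\phi$ on all symmetric matrices with the same two properties. As a function of the $g_j$, $\phi(H')$ is locally Lipschitz, with gradient of norm at most $8\|\sum_jx_j^2g_jg_j^T\|^{1/2}$. The Gaussian Poincar\'e inequality, \eqref{om} and \eqref{net} give
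$$\operatorname{Var}\phi(H')\le64\,\E\Big\|\sum_jx_j^2g_jg_j^T\Big\|\le CV .$$
Set $\rho=1/\E\phi(H')\in[1/2,9]$. Let $u$ be uniform on the unit sphere of $\R^p$ and independent of $H'$. By rotation invariance and Chebyshev's inequality, with probability at least $1/2$,
\begin{equation}\label{res}
\|H'-\lambda I\|\le\tfrac12,\qquad\left|1-\rho\,u^TH'^{-1}u\right|\le C\sqrt V .
\end{equation}

We now define the model. Let $D$ be Bernoulli with mean $\pi=\pi_*/(\rho+\pi_*)$ and let $g'$ be a standard normal scalar, with $g,g',u,D$ independent. Set
$$U^0=(1-D)g+D\sqrt{\rho/\omega}\,\big(p^{-1/2}g',\,u\big),\qquad U^i=(1+\theta)g\quad(i\ge1).$$
Both sides of \eqref{couple} equal $(1-\pi)(1+\theta)I$. Since $|a_0|\pi\le2\omega\le2$,
$$\Sigma=(1+\theta)\big(1+(1-a_0)\theta+|a_0|\pi\big)I$$
lies between $I$ and $10I$. Up to a factor depending on $\zeta$, the event $D=1$ contributes at most $\pi(\rho/(\omega p))^q\le9^{q-1}$ to the $\zeta$-th moment of any marginal of $U^0$.

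The probability that exactly one observational point has $D=1$ is
$$n_0\pi(1-\pi)^{n_0-1}=\frac{n_0\pi_*}\rho\left(1+\frac{\pi_*}\rho\right)^{-n_0}\ge\frac{e^{-2}}9\,(1\wedge\Lambda_0p^q).$$
Given this event, $\hat G=H'-\rho uu^T$ and $\hat Z=Z'-\rho p^{-1/2}g'u$, where $g'$ is independent of $(H',Z',u)$. On \eqref{res}, the Sherman--Morrison formula gives
$$\|\hat G^{-1}u\|=\frac{\|H'^{-1}u\|}{|1-\rho\,u^TH'^{-1}u|}\ge\frac\kappa{\sqrt V}.$$
By the triangle inequality, $\|\hat\beta_\gamma\|\ge\rho p^{-1/2}|g'|\,\|\hat G^{-1}u\|$ for at least one of the two signs of $g'$. Hence
\begin{equation}\label{lbR}
\P\left(\Err\ge\kappa/\sqrt{Vp}\right)\ge\kappa(1\wedge\Lambda_0p^q),
\end{equation}
which proves the second claim of the theorem. Decrease $\kappa_0$ so that the threshold in \eqref{lbR} exceeds one.

\step{4}{Collect the bounds}
Let $c'=Cc\le1$, with $C$ large. If $Vp>\kappa_0$, the first part of \eqref{lbG} gives $\P(\Err>c)\ge\kappa$ and we are done. Assume $Vp\le\kappa_0$. It is enough to match each of the four terms of $\Psi(c')$, capped at one, by some model.

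The exponential term is matched by \eqref{lbG}, and $\Lambda_0p^q$ by \eqref{lbR}. For the term $\Lambda b(c')^{-q}$, use \eqref{lbO} with $h=b(c')$ and $\mu=1\wedge\Lambda h^{-q}$, noting that $h(1\wedge ph)=c'^2$.

Finally, let $c'\le c_*$. If $q\ge2$, use the first part of \eqref{lbG}. If $q<2$ and $c'\le p^{-1/2}$, then $\Lambda b(c')^{-q}\ge1$, a case just treated. If $q<2$ and $c'>p^{-1/2}$, use \eqref{lbO} with $h=1/p$ and $\mu=pc'^2\in[1,p]$. This choice is admissible because $c'^2\le\Lambda p^{q-1}$. It gives $\Err^2\ge\kappa c'^2>c^2$ with probability at least $\kappa$.
\end{proof}

\begin{rema}
In Steps 2 and 3 the shifts are uncorrelated with the noise but not independent of it. For $k=1$ and $n_0=n_1$ this dependence can be avoided. In Step 2, take $O_0=0$ and replace $\Lambda$ by its term $i=1$, which is at least $\Lambda/2$. In Step 3, take the shift to be zero and $x_j=\omega_j$ for all $j$, and also condition on the shifted sample having no outlier. That event has probability at least $e^{-2}$, and now $\frac13I\preccurlyeq\Sigma\preccurlyeq2I$. So Corollary~\ref{size} also holds for the subclass of models whose shift is independent of the noise.
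\end{rema}

\end{document}
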